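# Exponentially many Nash equilibria in the stable phase of rectangular random matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian bi-matrix games with co-operation pressure and positively correlated payoffs. One player has $N$ strategies and the other $\alpha N$, with $\alpha$ large but fixed as $N\to\infty$. In square games the replicator dynamics is predicted to lose stability exactly where the Nash equilibrium ceases to be unique. We show that in these rectangular games the two transitions separate. We locate the uniqueness threshold to leading order in $\alpha$, and prove that it lies strictly inside the stable phase of the known fixed-point theory. Below it there are exponentially many equilibria with high probability. We determine the entropy of the smaller player's equilibrium supports as $\alpha\to\infty$, and find that it reaches its largest possible value, $\ln2$, within the stable phase. For an interval of pressures just below the threshold we also determine the entropy of all equilibria, and prove that one of them is asymptotically stable. If in addition the two players' payoff matrices agree, this equilibrium attracts almost every initial condition.

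## 1. Introduction

Replicator equations (RE) model selection among the strategies of a game, or among the species of an eco-system. Each of their stable fixed points is a Nash equilibrium (NE), but a game may have many NE which selection never finds. Large random games provide a setting in which one can ask how closely the two notions are typically related.

Opper and Diederich [1] found that random replicators become unstable when their co-operation pressure falls below a critical value. Berg and Weigt [2] computed the entropy of NE in random bi-matrix games without such a pressure; see also [3]. Galla [4] connected the two problems. For $N\times N$ games with equal pressures, his annealed entropy of NE vanishes throughout the stable phase and is positive below it. He later extended the dynamical calculation, but not the count of NE, to unequal numbers of strategies [5]. A replica calculation gives the same coincidence of transitions for Lotka-Volterra systems with uncorrelated couplings [6].

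Here we show that the coincidence does not extend to rectangular games. Let the payoff correlation be any $\Gamma>0$, and let the ratio $\alpha$ of the numbers of strategies be large. For every pressure $u_y>0$ on the larger population, the transitions then occur at two different values of the pressure $u_x$ on the smaller one, and their distance is of order $\alpha$. In between, the stability criterion of [5] holds and typical games have exponentially many NE (Theorem 1). In part of this interval we prove stability directly from the RE (Theorem 2). In particular, for $\Gamma=1$, any $\delta>0$, and suitable $\alpha$ and pressures, typical games have more than $2^{(1-\delta)N}$ NE, while almost all trajectories converge to the same one.

The closest phenomenon known to us was found by Fournier, Pacco, Ros and Urbani [7]. Using replicas, they obtain a stable fixed point alongside exponentially many unstable ones in a Gaussian force field with a prescribed non-convex confinement. Touboul [8] proves that the *expected* number of equilibria of certain random neural networks is exponential before the origin loses stability. Our statements concern typical samples, and our pressure is a convex penalty. The non-convexity is generated by the other population.

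The mechanism is as follows. The larger population adapts to the smaller one, and for $\Gamma>0$ this rewards each species of the smaller population in proportion to its own concentration. The reward is also proportional to the number of survivors in the larger population, which is greatest when the smaller one is most diverse. The net co-operation pressure can therefore be positive at the stable fixed point and negative at more diverse states. There the game resembles a co-ordination game, in which every support carries an equilibrium. The main step of the proof turns these approximate equilibria into exact ones.

## 2. Model definitions

Player $X$ has $N$ strategies and player $Y$ has $M=\alpha N$, where for convenience $\alpha$ is an integer. Concentrations are non-negative, with $\sum_ix_i=N$ and $\sum_jy_j=M$. As in [4, 5], the payoffs are

$$\nu_i^x=-2u_xx_i+\sum_ja_{ij}y_j,\qquad \nu_j^y=-2u_yy_j+\sum_ib_{ji}x_i. \tag{1}$$

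The pairs $(a_{ij},b_{ji})$ are independent centred Gaussian vectors, with variances $1/N$ and covariance $\Gamma/N$. Throughout, $0<\Gamma\le1$ and $u_x,u_y>0$. The RE read

$$\dot x_i=x_i(\nu_i^x-\kappa_x),\qquad \dot y_j=y_j(\nu_j^y-\kappa_y), \tag{2}$$

where $\kappa_x=N^{-1}\sum_ix_i\nu^x_i$ and $\kappa_y=M^{-1}\sum_jy_j\nu_j^y$.

Following [4], a NE is a point with $\nu_i^x\le\kappa_x$ and $\nu_j^y\le\kappa_y$ for all $i,j$. Equality then holds for all strategies in use. We write $\mathcal N$ for the number of NE, and $\mathcal N_x\le\min(\mathcal N,2^N)$ for the number of distinct supports of $x$ among them.

It is convenient to replace the pressures by

$$v=2u_y,\qquad \rho=\frac{4u_xu_y}{\Gamma\alpha}. \tag{3}$$

For a standard Gaussian $Z$ let $g_n(\Delta)=\mathbb E[(Z+\Delta)^n1_{Z+\Delta>0}]$, so that $g_1'=g_0$ and $g_2'=2g_1$. Define $D(q)$ and $\phi(q)$ by

$$\sqrt q\,g_1(D(q))=v,\qquad \phi(q)=g_0(D(q)). \tag{4}$$

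The function $\phi$ is smooth and decreases strictly to zero. It will describe the surviving fraction of $Y$-species when $N^{-1}\sum_ix_i^2=q$.

Put $\rho_{\rm NE}=\phi(1)$. For $\rho<\rho_{\rm NE}$ define $q_*>1$ by $\phi(q_*)=\rho$. With $h(p)=-p\ln p-(1-p)\ln(1-p)$, set

$$s_*=\max_{1/q_*\le p\le1}h(p)=\begin{cases}h(1/q_*),&q_*\le2,\\ \ln2,&q_*\ge2.\end{cases} \tag{5}$$

We always fix $\Gamma,v,\rho$ and any tolerances first, then take $\alpha$ sufficiently large, and finally let $N\to\infty$ at fixed $\alpha$. "With high probability" (w.h.p.) refers to this last limit. We write $\epsilon=\alpha^{-1/2}$. Constants implied by $O(\epsilon)$ depend on neither $\alpha$ nor $N$, and $C$ denotes absolute constants.

## 3. Dynamics: fixed-point theory

We first locate the stable phase of [5]. Equations (8) of that paper can be written as

$$\begin{aligned}
2u_x-\alpha\Gamma\chi_y&=\sqrt{\alpha q_y}\,g_1(\Delta_x)=g_0(\Delta_x)/\chi_x,& q_x&=g_2(\Delta_x)/g_1(\Delta_x)^2,\\
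2u_y-\Gamma\chi_x&=\sqrt{q_x}\,g_1(\Delta_y)=g_0(\Delta_y)/\chi_y,& q_y&=g_2(\Delta_y)/g_1(\Delta_y)^2.
\end{aligned} \tag{6}$$

Here $q_x,q_y$ are the mean square concentrations, $\chi_x,\chi_y$ the integrated responses, and $g_0(\Delta_x),g_0(\Delta_y)$ the surviving fractions. The stability criterion of [5] is $g_0(\Delta_x)g_0(\Delta_y)>\alpha\chi_x^2\chi_y^2$. By (6) it is equivalent to

$$G(\Delta_x)G(\Delta_y)>1,\qquad G=g_2/g_0. \tag{7}$$

The function $G$ increases strictly from $0$ to $\infty$, being the second moment of the density proportional to $e^{\Delta t-t^2/2}$ on $t>0$. The function $g_2/g_1^2$ decreases from $\infty$ to $1$: its derivative $2(g_1^2-g_0g_2)/g_1^3$ is negative by the Cauchy-Schwarz inequality. Call its inverse $\Delta_x(q)$. There is therefore a unique $q_c>1$ with

$$G(\Delta_x(q_c))\,G(D(q_c))=1,$$

and $q_c\to\infty$ as $v\to\infty$. We put $\rho_c=\phi(q_c)$. Since $q_c>1$, we have $\rho_c<\rho_{\rm NE}$.

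Eliminating the responses from (6) leaves two equations for $\Delta_x,\Delta_y$:

$$\sqrt{q_x}\,g_1(\Delta_y)=v-\frac{\epsilon\,\Gamma g_0(\Delta_x)}{\sqrt{q_y}\,g_1(\Delta_x)},\qquad \frac{g_0(\Delta_y)}{\sqrt{q_x}\,g_1(\Delta_y)}=\frac\rho v-\frac\epsilon\Gamma\sqrt{q_y}\,g_1(\Delta_x).$$

For $\rho<\rho_{\rm NE}$ and $\epsilon=0$ they have the non-degenerate solution $g_0(\Delta_y)=\rho$, $q_x=q_*$. The implicit function theorem continues it to small $\epsilon$. For large $\alpha$ this solution satisfies (7) if $\rho_c<\rho<\rho_{\rm NE}$, and violates it if $\rho<\rho_c$.

The derivation of (6) and (7) in [5] is not rigorous. We use these equations only to identify the predicted stable phase.

## 4. Statics: elimination of the larger population

Introduce the standard Gaussian vectors $\mathbf a_j=\sqrt N(a_{ij})_i$ and $\mathbf b_j=\sqrt N(b_{ji})_i$ in $\mathbb R^N$. We may write $\mathbf a_j=\Gamma\mathbf b_j+\sqrt{1-\Gamma^2}\,\mathbf e_j$, with further independent standard Gaussian vectors $\mathbf e_j$. Let $w_j=(\mathbf b_j,\mathbf e_j,1)\in\mathbb R^{2N+1}$, and let $\langle\cdots\rangle=M^{-1}\sum_j\cdots$ denote the average over $Y$-species.

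**Lemma 1.** *W.h.p., simultaneously for all open half-spaces $H\subset\mathbb R^N$ and for $H=\mathbb R^N$,*

$$\big\|\langle ww^{\sf T}1_H(\mathbf b)\rangle-\mathbb E[ww^{\sf T}1_H(\mathbf b)]\big\|\le C\epsilon. \tag{8}$$

*Proof.* It suffices to bound the quadratic form on a $1/4$-net of at most $9^{2N+1}$ unit vectors $\psi$. Fix $\psi$ and put $U=(\psi\cdot w)^2$. Then $U\le1+Z^2$ for a standard Gaussian $Z$, so $\mathbb Ee^{U/4}\le2$.

Write $U=U'+U''$, where $U''=U1_{U>\tau}$ and $\tau=8\ln(2\alpha)$. We have $\mathbb Ee^{U''/8}\le1+1/\alpha$. Hence $\mathbb EU''\le8/\alpha$, and $\langle U''\rangle\le56/\alpha$ except with probability $e^{-6N}$.

Let $W=\sup_H|\langle U'1_H\rangle-\mathbb EU'1_H|$. Half-spaces have VC dimension $N+1$, so the maximal inequality for VC classes [9, Theorems 2.6.4 and 2.14.1] gives $\mathbb EW\le C\sqrt{N/M}\,(\mathbb EU^2)^{1/2}\le C\epsilon$. The functions $U'1_H$ are bounded by $\tau$ and have variance at most $C$. Bousquet's inequality [10, Theorem 12.5] therefore gives

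$$W\le2\,\mathbb EW+C\big(\sqrt{s/M}+\tau s/M\big)$$

except with probability $e^{-s}$. Take $s=6N$, note that $\tau\epsilon\le C$, and sum over the net. ∎

We work on this event from now on. In particular $\langle(\psi\cdot w)^2\rangle\le4|\psi|^2$ for all $\psi$.

Put $z=x/\sqrt N$ and $q=|z|^2$. The point $z$ lies in a simplex $\mathcal Z$ with centre $z_0=\mathbf 1/\sqrt N$. We have $|z-z_0|^2=z\cdot(z-z_0)=q-1$, and the support of $z$ has at least $N/q$ elements. Let $\mathcal Z_Q$ be the convex set $\{z\in\mathcal Z:q\le Q\}$.

For given $z$ the equilibrium conditions of $Y$ have the unique solution

$$vy_j=t_j:=(\mathbf b_j\cdot z-\kappa_y)_+,\qquad\langle t\rangle=v, \tag{9}$$

where the second equation determines $\kappa_y(z)$. Denote its support by $T$. By monotonicity, $|\kappa_y(z)-\kappa_y(z')|\le\max_j|\mathbf b_j\cdot(z-z')|$. The vector $y(z)$ is the Euclidean projection of $(\mathbf b_j\cdot z/v)_j$ onto the simplex of $Y$, and $y(0)=\mathbf 1$. Thus

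$$\langle y^2\rangle^{1/2}\le1+2\sqrt q/v. \tag{10}$$

Let $f(z)=\Gamma^{-1}\langle\mathbf a\,t\rangle$. The payoff vector of $X$ against $y(z)$ is $\Gamma\alpha\sqrt N/v$ times

$$F(z)=f(z)-\rho z=m(z)z+R(z), \tag{11}$$

where

$$m(z)=\phi(q)-\rho,\qquad R(z)=f(z)-\phi(q)z.$$

One may think of $-m$ as the net co-operation pressure. The NE correspond exactly to the solutions $z\in\mathcal Z$ of

$$F(z)\cdot(z'-z)\le0\quad\text{for all }z'\in\mathcal Z. \tag{12}$$

By Brouwer's theorem, such a problem has a solution for every continuous vector field. We will also need the matrix

$$J(z)=\langle\mathbf b\mathbf b^{\sf T}1_T\rangle-\frac{\langle\mathbf b1_T\rangle\langle\mathbf b1_T\rangle^{\sf T}}{\langle1_T\rangle},\qquad\text{for which}\quad \xi^*J\xi=\min_c\langle|\mathbf b\cdot\xi-c|^21_T\rangle .$$

**Lemma 2.** *(i) Fix $Q\ge1$ and $\theta\ge\sqrt Q/v$. There is a constant $L$, depending only on $\theta$, such that for large $\alpha$ the map $R$ is $(L\epsilon/\Gamma)$-Lipschitz on $\mathcal Z_Q$, and on this set*

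$$|R|=O(\epsilon),\qquad|\langle1_T\rangle-\phi(q)|\le L\epsilon,\qquad\|J-\phi(q)I-2\phi'(q)zz^{\sf T}\|\le L\epsilon.$$

*(ii) There is $Q_0\ge2$, independent of $\alpha$, such that for large $\alpha$ one has $|f(z)|\le\rho|z|/2$ whenever $q\ge Q_0$.*

*Proof.* Let $\hat z=z/|z|$ and $H_\Delta=\{\mathbf b:\mathbf b\cdot\hat z+\Delta>0\}$. For all $\Delta$ and $n=1,2$, Lemma 1 gives

$$\begin{aligned}|\langle(\mathbf b\cdot\hat z+\Delta)_+^n\rangle-g_n(\Delta)|&\le C\epsilon(1+|\Delta|)^n,\\ |\langle\mathbf a(\mathbf b\cdot\hat z+\Delta)_+\rangle-\Gamma g_0(\Delta)\hat z|&\le C\epsilon(1+|\Delta|).\end{aligned} \tag{13}$$

By (9), $\hat D=-\kappa_y/|z|$ solves $\langle(\mathbf b\cdot\hat z+\hat D)_+\rangle=v/|z|=g_1(D)$, where $D=D(q)$.

(i) In this proof $L$ may increase from line to line. On $\mathcal Z_Q$ we have $g_1^{-1}(1/\theta)\le D\le D(1)$. Hence $g_1'=g_0$ is bounded below on $[D-1,D+1]$ in terms of $\theta$. Monotonicity and (13) give

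$$|\hat D-D|\le L\epsilon(1+|D|)\le1$$

for large $\alpha$. The second line of (13) then gives $|R|=O(\epsilon)$.

The derivative of $\mathbb E[ww^{\sf T}1_{H_\Delta}]$ with respect to $\Delta$ has norm at most $(1+\Delta^2)e^{-\Delta^2/2}$. This decay absorbs the factor $1+|D|$, so that

$$\|\langle ww^{\sf T}1_T\rangle-\mathbb E[ww^{\sf T}1_{H_D}]\|\le L\epsilon.$$

This includes the claim about $\langle1_T\rangle$.

The continuous map $\Gamma f$ is affine on each of the finitely many convex sets on which $T$ is constant. By (9), its linear part there is

$$\langle\mathbf a\mathbf b^{\sf T}1_T\rangle-\langle\mathbf a1_T\rangle\langle\mathbf b1_T\rangle^{\sf T}/\langle1_T\rangle.$$

The same expression with $\mathbb E$ and $H_D$ in place of $\langle\cdot\rangle$ and $T$ is the Jacobian of $\Gamma\phi(q)z$. The denominators are bounded below in terms of $\theta$, so the two matrices differ by at most $L\epsilon$. Integration along segments gives the Lipschitz bound. Replacing $\mathbf a$ by $\mathbf b$ and $\Gamma$ by $1$ gives the bound on $J$.

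(ii) Choose $\Delta$ so negative that $2\sqrt{2g_2(\Delta)}\le\Gamma\rho/2$, and then $Q_0\ge2$ with $\sqrt{Q_0}\,g_1(\Delta)\ge2v$. For large $\alpha$ and $q\ge Q_0$, (13) gives $\hat D\le\Delta$, and hence $\langle t^2\rangle\le2qg_2(\Delta)$. Finally $\Gamma|f|\le2\langle t^2\rangle^{1/2}$. ∎

We draw two consequences. First, take $z'=z_0$ in (12). This gives $\rho\sqrt{q-1}\le|f(z)|$, which excludes $q\ge Q_0$. It also gives $(\rho-\phi(q))\sqrt{q-1}\le|R|=O(\epsilon)$. If $\rho<\rho_{\rm NE}$, every NE therefore satisfies

$$q\le q_*+O(\epsilon). \tag{14}$$

Second, let $z\ne z'$ be two NE in $\mathcal Z_Q$, and use primes for quantities evaluated at $z'$. By (12), $(F-F')\cdot(z-z')\ge0$. Moreover

$$(mz-m'z')\cdot(z-z')=\tfrac12(m+m')|z-z'|^2+\tfrac12(m-m')(q-q'),$$

and the last term is non-positive because $\phi$ decreases. It follows that

$$\tfrac12(m+m')\ge-L\epsilon/\Gamma. \tag{15}$$

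## 5. Quenched calculation of the number of Nash equilibria

Let $\rho<\rho_{\rm NE}$ and $\delta>0$. In this section we prove that for large $\alpha$, w.h.p.,

$$N^{-1}\ln\mathcal N_x\ge s_*-\delta. \tag{16}$$

If $R$ vanished, the uniform strategy on any set of more than $N/q_*$ species would be a NE. But $R$ is only small in Euclidean norm, and a small positive fraction of the species may be able to invade. We first delete these invaders, and then restore them by means of the following lemma. Its proof follows Talagrand's method of adding the constraints of a perceptron one at a time [11].

**Lemma 3.** *For each $d>0$ there is $\sigma\in(0,1]$ with the following property. Let $\eta>0$, and let $\mathcal Y$ consist of at least $e^{2\eta N}$ points in the unit ball of $\mathbb R^M$, at mutual distances at least $d$. Let $\gamma^1,\dots,\gamma^n$ be independent standard Gaussian vectors. Except with probability $17^ne^{-\sigma\eta N/2}$, at least $e^{-\eta N}|\mathcal Y|$ points $y\in\mathcal Y$ satisfy $\gamma^i\cdot y\le0$ for all $i$.*

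*Proof.* For any $k$ of the points, Sudakov's inequality gives $\mathbb E\min_y\gamma\cdot y\le-d\sqrt{\ln k}/C$. The minimum is a 1-Lipschitz function of $\gamma$. By Gaussian concentration it is positive with probability at most $k^{-\sigma}$, for some $\sigma=\sigma(d)\in(0,1]$. Both inequalities can be found in [10].

A subset $\mathcal Y'$ with at least $k$ points contains at least $|\mathcal Y'|/(2k)$ disjoint groups of $k$ points. Impose one constraint. By Markov's inequality, except with probability $2k^{-\sigma}$, at least half of the groups retain a point. In that case at least a fraction $1/(4k)$ of $\mathcal Y'$ remains.

Let $\mathcal Y_i$ be the set remaining after $i$ constraints. If $|\mathcal Y_{i-1}|\ge e^{-\eta N}|\mathcal Y|$, put

$$\Lambda_i=\min\{\ln(|\mathcal Y_{i-1}|/|\mathcal Y_i|),\ \eta N\},$$

and otherwise put $\Lambda_i=0$. In the first case $|\mathcal Y_{i-1}|\ge e^{\eta N}$. For $\ln4\le s\le\eta N$ we may thus take $k=\lfloor e^s/4\rfloor$, and obtain

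$$\mathbb P(\Lambda_i>s\mid\gamma^1,\dots,\gamma^{i-1})\le16e^{-\sigma s}.$$

For all other $s\ge0$ this bound is trivial. The conditional expectation of $e^{\sigma\Lambda_i/2}$ is therefore at most 17. If $|\mathcal Y_n|<e^{-\eta N}|\mathcal Y|$ then $\sum_i\Lambda_i\ge\eta N$, and Markov's inequality completes the proof. ∎

**Candidate supports.** Fix $p\in(1/q_*,1)$ and $\eta\in(0,1/2)$ such that

$$h(p)-h(\eta)-3\eta>\max(0,s_*-\delta).$$

Let $k=\lfloor pN\rfloor$. A greedy choice gives a deterministic family $\mathcal C$ of at least $\binom Nke^{-Nh(\eta)}$ sets of $k$ species, whose symmetric differences all have size at least $\eta N$.

For $S\in\mathcal C$ let $z_S=\sqrt N\,1_S/k$. These points are at mutual distances at least $\sqrt\eta$, and $|z_S|^2\to1/p<q_*$. There are thus $m_0,r_0>0$, independent of $\alpha$, such that $m\ge m_0$ within distance $r_0$ of each $z_S$. By Lemma 2 there is a deterministic $r=O(\epsilon)$ with $|R|\le m_0r$ on $\mathcal Z_{q_*}$. We take $\alpha$ so large that $r\le r_0$, $4r^2<\eta$ and $h(4r^2)<\eta$.

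**Equilibria of reduced games.** Let $\Pi_S$ be the Euclidean projection onto the face of $\mathcal Z$ spanned by $S$. The continuous map

$$z\mapsto\Pi_S\big(z_S-R(z)/m(z)\big)$$

sends the part of this face within distance $r$ of $z_S$ into itself. It therefore has a fixed point $z$. For some number $\mu$, this point satisfies $z_i=(\mu-R_i/m)_+$ for $i\in S$. Summing over $S$ gives $\sqrt N\le N\mu_++\sqrt N\,r$, so $\mu\ge1/(2\sqrt N)$.

By (11), $F_i=m\mu>0$ where $z_i>0$, and $F_i=R_i$ elsewhere. The equilibrium conditions can thus fail only on the set $\{i:z_i=0,\ R_i>m\mu\}$. This set has at most $r^2/\mu^2\le4r^2N$ elements.

Now let $V$ be any set of at most $4r^2N$ species. By the *game without $V$* we mean that $z_i=0$ is imposed for $i\in V$, and that the equilibrium conditions for these $i$ are dropped. Let $\mathcal C_V$ consist of those $S\in\mathcal C$ for which this game has an equilibrium $z$ with

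$$\operatorname{supp}z\subset S,\qquad|z-z_S|\le r,\qquad z\cdot F(z)\ge0.$$

Such equilibria form a compact set. Let $z^{S,V}$ be the lexicographically first.

We have shown that the families $\mathcal C_V$ cover $\mathcal C$. There are at most $e^{Nh(4r^2)}$ sets $V$, so at least one of them has

$$|\mathcal C_V|\ge e^{-\eta N}|\mathcal C|\ge e^{2\eta N}.$$

**Restoring the deleted species.** By Lemma 2, $f(z^{S,V})=\phi(N/k)z_S+O(\epsilon)$, and $\phi(N/k)>\rho$. For large $\alpha$ and different $S$, these vectors are therefore at least $\rho\sqrt\eta/2$ apart. On the other hand,

$$\Gamma|f(z)-f(z')|\le2v\,\langle(y(z)-y(z'))^2\rangle^{1/2}.$$

Together with (10), this shows that on the event of Lemma 1 the vectors

$$\frac{y(z^{S,V})}{\sqrt M\,(1+2\sqrt{q_*}/v)},\qquad S\in\mathcal C_V,$$

lie in the unit ball and have mutual distances at least some $d>0$. The number $d$ does not depend on $\alpha$.

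For the next step we do not condition on the event of Lemma 1. Fix a deterministic $V$. The family $\mathcal C_V$ and the vectors just displayed are functions of the entries $a_{ij},b_{ji}$ with $i\notin V$. They are independent of the rows $\gamma^i=\sqrt N(a_{ij})_j$, $i\in V$. Apply Lemma 3 conditionally on the former entries, and then sum over $V$. The probability that, for some $V$, the vectors satisfy its hypotheses but not its conclusion is at most

$$\exp\big\{N\big[h(4r^2)+4r^2\ln17-\sigma\eta/2\big]\big\}.$$

For large $\alpha$ this tends to zero, because $r=O(\epsilon)$ while $\sigma$ and $\eta$ are fixed.

Hence w.h.p. there is a $V$ for which at least $e^{-2\eta N}|\mathcal C|$ of the points $z^{S,V}$ have $F_i\le0$ for all $i\in V$. Their payoff on the support is non-negative, so they are NE of the full game. The support of $z^{S,V}$ omits at most $r^2N$ elements of $S$. Since $2r^2<\eta$, these supports are distinct. This proves (16).

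## 6. Stability and total number of equilibria

Put $\theta=\max(1,2/v)$ and $Q=\theta^2v^2\ge4$. Let $L=L(\theta)$ be the constant of Lemma 2, enlarged if necessary so that it also serves in (20) below. Define $q_1$ as the largest number in $(1,\min(Q,q_c)]$ with

$$4L\sqrt{8q_1^3(q_1-1)}\le v. \tag{17}$$

It depends only on $u_y$. For $v\ge2$ the constant $L$ is absolute, so $q_1\to\infty$ as $u_y\to\infty$.

In this section we assume $1<q_*<q_1$. By (14), all NE then lie in $\mathcal Z_{q_1}$ for large $\alpha$.

**Non-degeneracy.** A fixed point of (2) with supports $S,T$ solves a square linear system for $(x_S,y_T,\kappa_x,\kappa_y)$. The determinant is a polynomial in the matrix entries, and it is non-zero when these all vanish. Almost surely each pair $(S,T)$ therefore has one solution, which depends only on the entries indexed by $S\times T$. In particular there are finitely many fixed points. The payoff of an unused strategy has a continuous conditional distribution, so almost surely it differs from the mean payoff.

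**A gap in the net pressure.** We claim that w.h.p. every NE satisfies

$$|m(z)|\ge3L\epsilon/\Gamma. \tag{18}$$

The response $y(z_0)$ depends only on the numbers $\mathbf b_j\cdot z_0$. These are independent of the components of the $\mathbf a_j$ orthogonal to $z_0$. Up to a multiple of $\mathbf 1$ we may therefore write $R(z_0)=\beta\gamma$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^N$ and

$$\beta=\frac{v\,\langle y(z_0)^2\rangle^{1/2}}{\Gamma\sqrt M}\ge\frac{v\epsilon}{\Gamma\sqrt N}.$$

The Gaussian density is below $0.4$. By the Glivenko-Cantelli theorem, w.h.p. no interval of length $1/q_1$ contains more than $N/(2q_1)$ of the $\gamma_i$. Hence $\sum_{i\in S}(\gamma_i-c)^2\ge N/(8q_1^3)$ for all $c$ and all sets $S$ with $|S|\ge N/q_1$.

At a NE, $F(z)$ is constant on the support $S$, and $|S|\ge N/q_1$. Up to a constant, $-R(z_0)$ thus agrees on $S$ with $m(z-z_0)+R(z)-R(z_0)$. Consequently

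$$\frac{v\epsilon}{\Gamma\sqrt{8q_1^3}}\le\Big(|m|+\frac{L\epsilon}\Gamma\Big)\sqrt{q_1-1},$$

and (18) follows from (17).

By (15) and (18), at most one NE has $m<0$. To see that there is one, solve (12) for the continuous field $\min(m,0)z+R(z)$. If the solution had $m\ge0$, it would lie in $\mathcal Z_{q_*}$ and $R(z)$ would be constant on its support. The last display would then hold with $0$ in place of $m$, contradicting (17). So the solution has $m<0$, and it is a NE of the original game. We call it $z^\star$. It is the only NE with $q>q_*$.

**Equilibria with a common support.** We next show that $\mathcal N\le e^{o(N)}\mathcal N_x$ w.h.p. Put $\tau=e^{-\sqrt N}$ and $n=\lceil N^{2/3}\rceil$.

For the solution of the linear system belonging to $(S,T)$, call $j\notin T$ *marginal* if $|\mathbf b_j\cdot z-\kappa_y|\le\tau$. Given the entries indexed by $S\times T$, these events are independent. Each has probability at most $\tau$, since $|z|\ge1$. The probability that some pair $(S,T)$ has $n$ marginal species is therefore at most $2^{N+M}(M\tau)^n\to0$.

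Two NE with the same $S$ satisfy $(F-F')\cdot(z-z')=0$, whence

$$(|m|-L\epsilon/\Gamma)\,|z-z'|\le\sqrt{q_1}\,|m-m'|.$$

Divide the range $[-1,1]$ of $m$ into intervals of length at most $\tau^2$, and suppose that $m$ and $m'$ lie in the same interval. By (18), for large $N$ each number $\mathbf b_j\cdot z-\kappa_y$ differs between the two NE by at most $4\sqrt M|z-z'|\le\tau$. Every element of $T\triangle T'$ is then marginal for one of them, so $|T\triangle T'|\le2n$.

Thus at most $\lceil2\tau^{-2}\rceil(M+1)^{2n}=e^{o(N)}$ equilibria share any given $S$.

**Stability of $z^\star$.** The linearisation of (2) is block triangular. The eigenvalues belonging to unused strategies are their excess payoffs, which are negative by non-degeneracy. Suppose that the remaining block has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$.

Let $\xi$ and $\zeta$ be the corresponding complex perturbations of $z$ and of $t=vy$. They are supported on $S$ and $T$ respectively, and each sums to zero. For some constants $c,c'$,

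$$\lambda\xi_i=\frac{\alpha\sqrt N}{v}z_i\big(\langle\mathbf a\zeta\rangle_i-\Gamma\rho\,\xi_i-c'\big),\qquad\lambda\zeta_j=t_j(\mathbf b_j\cdot\xi-c-\zeta_j).$$

Hence $\zeta_j=\omega_j\ell_j$, where

$$\ell_j=\mathbf b_j\cdot\xi-c,\qquad\omega_j=\omega(t_j),\qquad\omega(t)=\frac t{\lambda+t}\ \ (t>0),\qquad\omega(0)=0.$$

We have $\operatorname{Re}\omega_j\ge|\omega_j|^2$, so $\langle\omega\rangle\ne0$ and $c=\langle\omega\,\mathbf b\cdot\xi\rangle/\langle\omega\rangle$. In particular $\xi\ne0$, and we normalise $|\xi|=1$. Multiply the first equation by $\bar\xi_i/z_i$, sum over $S$ and take real parts. This gives

$$\rho\le P+\Gamma^{-1}|\langle\omega\ell\;\mathbf e\cdot\bar\xi\rangle|,\qquad P=\operatorname{Re}\langle\zeta\;\mathbf b\cdot\bar\xi\rangle. \tag{19}$$

Since $\langle\zeta\rangle=0$, we have both

$$P=\langle|\ell|^2\operatorname{Re}\omega\rangle\ge\langle|\zeta|^2\rangle\qquad\text{and}\qquad P\le\langle|\zeta|^2\rangle^{1/2}(\xi^*J\xi)^{1/2}.$$

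It follows that $P\le\xi^*J\xi\le\phi(q)+L\epsilon$, by Lemma 2 and $\phi'<0$.

For the other term in (19) we first bound $c$. The function $|\omega(t)|$ is non-decreasing and $|\omega(t)|/t$ is non-increasing. Therefore

$$\min(1,y_j)\le|\omega_j|/|\omega(v)|\le\max(1,y_j).$$

All $\omega_j$ lie in one quadrant, so $|\langle\omega\rangle|\ge\langle|\omega|\rangle/\sqrt2$. By Cauchy-Schwarz, $1=\langle y\rangle^2\le\langle\min(1,y)\rangle\langle y+y^2\rangle$. Combining these bounds gives $|c|\le3(1+\langle y^2\rangle)^{3/2}$, which by (10) is bounded in terms of $\theta$.

The total variation of $\omega$ on $[0,\infty)$ is at most $\pi/2$. Indeed, for $\lambda\ne0$ we have $|\omega'(t)|\le|\lambda|/(|\lambda|^2+t^2)$, and for $\lambda=0$ there is a single unit jump. Thus $\omega_j$ is an integral of the half-space indicators $1\{\mathbf b_j\cdot z>\kappa_y+s\}$, $s\ge0$, against a complex measure of mass at most $\pi/2$. As $\mathbf e$ is centred and independent of $\mathbf b$, Lemma 1 gives

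$$|\langle\omega\ell\;\mathbf e\cdot\bar\xi\rangle|\le C\epsilon(1+|c|)\le L\epsilon. \tag{20}$$

Now (19) yields $m(z^\star)\ge-2L\epsilon/\Gamma$, contradicting (18). Hence $z^\star$ is linearly, and so asymptotically, stable.

**Convergence for $\Gamma=1$.** In this case

$$\mathcal H=\sum_{ij}x_ia_{ij}y_j-u_x|x|^2-u_y|y|^2$$

increases strictly along every non-constant solution of (2). As there are finitely many fixed points, every solution converges to one of them. We show that all except $z^\star$ are linearly unstable.

A fixed point which is not a NE has an unused strategy with positive excess payoff, and hence a positive eigenvalue.

At a NE other than $z^\star$ we have $m\ge3L\epsilon$. Choose a real unit vector $\xi$, supported on $S$ and orthogonal to $\mathbf 1$ and $z$. Put $\zeta_j=(\mathbf b_j\cdot\xi-c)1_{j\in T}$, with $c$ such that $\langle\zeta\rangle=0$. In the direction $(\sqrt N\xi,\zeta/v)$ the quadratic part of $\mathcal H$ equals

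$$\frac M{2v}(\xi^{\sf T}J\xi-\rho)\ge\frac M{2v}(m-L\epsilon)>0.$$

Within the face of this NE, (2) is the gradient flow of $\mathcal H$ in the metric $\sum_idx_i^2/x_i+\sum_jdy_j^2/y_j$. The linearisation therefore has a positive eigenvalue.

By the centre-stable manifold theorem [12], the initial conditions converging to a linearly unstable fixed point form a Lebesgue null set. So almost every solution converges to $z^\star$.

## 7. Results

Recall that $\rho=4u_xu_y/(\Gamma\alpha)$, and that the numbers $0<\rho_c<\rho_{\rm NE}<1$ depend only on $u_y$.

**Theorem 1.** *Fix $0<\Gamma\le1$ and $u_y,\rho,\delta>0$. For every sufficiently large integer $\alpha$ the following hold as $N\to\infty$.*

*(a) If $\rho>\rho_{\rm NE}$, the NE is unique w.h.p.*

*(b) If $\rho<\rho_{\rm NE}$, then $|N^{-1}\ln\mathcal N_x-s_*|\le\delta$ w.h.p., where $s_*>0$ is given by (5). In particular $\mathcal N\ge e^{(s_*-\delta)N}$.*

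*(c) If $\rho_c<\rho<\rho_{\rm NE}$, the fixed-point equations (6) nevertheless have a solution satisfying the stability criterion (7).*

*Proof.* In case (a) all NE lie in $\mathcal Z_{Q_0}$ and have $m\le\rho_{\rm NE}-\rho<0$. By (15) there cannot be two of them. In case (b) the lower bound is (16). The upper bound follows from (14), since every equilibrium support has at least $N/(q_*+O(\epsilon))$ elements. Part (c) was shown in Section 3. ∎

As an example take $u_y=1/(2\sqrt2)$. Then $q_c=\pi$ and $\rho_c=1/2$, whereas numerical evaluation of (4) gives $\rho_{\rm NE}\approx0.696$. Uniqueness thus requires about 39% more pressure on $X$ than the stability criterion does. For $1/2<\rho\le\phi(2)\approx0.575$ the criterion holds and $s_*=\ln2$. No game can have a larger entropy of supports, since $\mathcal N_x\le2^N$.

**Theorem 2.** *For every $u_y>0$ there is $q_1\in(1,q_c]$, with $q_1\to\infty$ as $u_y\to\infty$, for which the following is true. Fix $0<\Gamma\le1$, $\delta>0$ and $\phi(q_1)<\rho<\rho_{\rm NE}$. For every sufficiently large integer $\alpha$, w.h.p.:*

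*(a) The total number of NE satisfies $|N^{-1}\ln\mathcal N-s_*|\le\delta$.*

*(b) Exactly one NE has $N^{-1}\sum_ix_i^2>q_*$, and it is an asymptotically stable fixed point of the RE. Its value of $N^{-1}\sum_ix_i^2$ is within $\delta$ of $q_*$, and its surviving fraction of $Y$-species is within $\delta$ of $\rho$.*

*(c) If $\Gamma=1$, every other fixed point is linearly unstable, and the RE converge to this NE from almost every initial condition.*

*Proof.* Part (a) combines Theorem 1(b) with the bound $\mathcal N\le e^{o(N)}\mathcal N_x$ of Section 6. The order parameters in (b) follow from (14) and Lemma 2. The remaining statements were proved in Section 6. ∎

The limiting order parameters in (b) are those found from (6), so the fixed-point theory predicts them correctly. It gives no sign of the other equilibria. If $u_y$ is large enough that $q_1>2$, we may choose $\rho$ with $2\le q_*<q_1$. For $\Gamma=1$ and large $\alpha$, a typical game then has between $2^{(1-\delta)N}$ and $2^{(1+\delta)N}$ NE, and almost all trajectories converge to the same one.

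## 8. Summary and concluding remarks

For positively correlated payoffs and a large ratio $\alpha$ of the numbers of strategies, the single transition found in [4] splits into two. To leading order in $\alpha$, the NE ceases to be unique at $4u_xu_y=\Gamma\alpha\,\phi(1)$, while the stability criterion fails only at $4u_xu_y=\Gamma\alpha\,\phi(q_c)$. The first value is set by the fraction of $Y$-species which survive against the uniform strategy. The second is set by the strictly smaller fraction which survive at the marginal fixed point. Stability of the replicator dynamics, and even convergence from almost all initial conditions, therefore does not imply that a typical random game has few equilibria.

Our proofs need $\alpha$ to be large, and they do not contradict the statements of [4] about square games. It remains open how small $\alpha$ can be while the transitions still differ. We have proved stability from the RE only for $\phi(q_1)<\rho<\rho_{\rm NE}$, whereas (7) predicts it down to $\rho_c$. Convergence from almost every initial condition for $0<\Gamma<1$ is also open.
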